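# EXACT ORDER-INDEPENDENT STEP-SIZE CONDITIONS FOR DUAL-VARIABLE ALGORITHMS FOR SPLIT COMMON FIXED POINT PROBLEMS OF AVERAGED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zong, Muangchoo, Kumam and Cho proved weak convergence of a dual-variable algorithm for consistent split common fixed point problems of averaged mappings, assuming that the normalized step sizes satisfy $0<\liminf t_k\le\limsup t_k<1$. For a range of dual parameters containing theirs, we prove weak convergence whenever $t_k\in[0,1]$, $\sum t_k(1-t_k)=\infty$ and $\limsup(t_{k+1}-t_k)<1$. The divergence of the series is necessary. The last condition cannot be dropped in infinite dimensions: every sequence in $[0,1]$ that accumulates at both $0$ and $1$ has a rearrangement for which the iterates of some problem have no weak limit. We deduce a complete description of the nonnegative step sizes that give weak convergence to a solution for every problem and in every order. We also obtain such a description for strong convergence of the viscosity algorithm with steps and weights in $[0,1]$.

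**Keywords.** Split common fixed point problem; Dual variable; Averaged mapping; Step size; Weak convergence; Viscosity approximation.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 47N10.

## 1. INTRODUCTION

The split common fixed point problem (SCFP) goes back to Censor and Segal [5]. Given real Hilbert spaces $H_1,H_2$, a nonzero bounded linear operator $A:H_1\to H_2$ and mappings $U:H_1\to H_1$, $T:H_2\to H_2$, one seeks a point of

$$\Gamma=\{x\in F(U):Ax\in F(T)\},\tag{1.1}$$

where $F(\cdot)$ denotes the fixed point set. For metric projections $U$ and $T$, this is the split feasibility problem of Censor and Elfving [4]. The method of [5] is

$$x_{k+1}=U\big(x_k-\gamma A^*(I-T)Ax_k\big).\tag{1.2}$$

It contains Byrne's CQ algorithm [3]. Extensions to larger classes of operators can be found in [7, 16].

Building on the primal-dual method of Chen, Huang and Zhang [6], Zhao, Zong, Muangchoo, Kumam and Cho [23] added a dual variable:

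$$\begin{cases}y_k=x_k-\gamma_kA^*(I-T)Ax_k,\\ v_{k+1}=(I-U)\big(y_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}\tag{1.3}$$

The choice $\lambda=1$ gives (1.2) with variable steps. Let $U$ be $\alpha_1$-averaged, let $T$ be $\alpha_2$-averaged, and normalize the steps by

$$t_k=\alpha_2\|A\|^2\gamma_k.$$

By [23, Theorem 3.1], $\{x_k\}$ converges weakly to a solution if $\Gamma\ne\emptyset$, $0<\lambda\le1$, $\alpha_1\le\frac12$ and

$$0<\liminf_{k\to\infty}t_k\le\limsup_{k\to\infty}t_k<1.\tag{1.4}$$

Zhao and Hou [22] later gave a self-adaptive version that does not use $\|A\|$. We do not consider state-dependent steps here. For convex minimization, Li and Yan [13] enlarged the dual parameter range of [6] by the optimal factor $4/3$.

More is known about the steps in special cases. Variable steps for the CQ algorithm are studied in [20]. If $U=I$, then (1.3) is the Krasnosel'skii–Mann iteration. For $t_k\in[0,1]$, condition (1.4) can then be replaced by the condition $\sum t_k(1-t_k)=\infty$ of Groetsch [10] and Reich [17]. That argument uses the monotonicity of the residual, which is lost when a second mapping acts between the steps.

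We show that, for a general averaged $U$, either one of the two strict inequalities in (1.4) can be replaced by the Groetsch–Reich condition, but not both. When the steps approach both endpoints, their order matters. We assume throughout that $\Gamma\neq\emptyset$ and

$$\lambda>0,\qquad\alpha_1\big(\lambda+2|1-\lambda|\big)<1.\tag{1.5}$$

This contains the range used in [23], and for $\alpha_1=\frac12$ it is the bound $\lambda<4/3$ known from [13]. For $t_k\ge0$, consider the following conditions, where $a_+=\max\{a,0\}$:

- **(C1)** $\sum_k(t_k-1)_+<\infty$;
- **(C2)** $\sum_kt_k(1-t_k)_+=\infty$;
- **(C3)** $\limsup_k(t_{k+1}-t_k)<1$;
- **(C4)** $\limsup_kt_k-\liminf_kt_k<1$.

Theorem 3.1 shows that (C1)–(C3) give weak convergence to a solution, and that (C2) is necessary for this to hold for every problem. Theorem 3.2 shows that such convergence holds for every problem and every ordering of the steps if and only if (C1), (C2) and (C4) hold. To our knowledge, both results are new even for $\lambda=1$. We do not classify the individual orderings that violate (C1) or (C3).

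Section 2 collects known tools. Section 3 contains the weak convergence theorems. Section 4 treats the viscosity algorithm of [23], for which approaching both endpoints is no obstruction. Section 5 constructs the counterexample needed for Theorem 3.2.

## 2. PRELIMINARIES

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence and $\omega_w(x_k)$ for the set of weak sequential cluster points of $\{x_k\}$. We regard $\mathbb C$ as a real Euclidean plane.

**Definition 2.1.** A self-mapping of a Hilbert space $H$ is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. It is *$\alpha$-averaged*, $0<\alpha<1$, if it equals $(1-\alpha)I+\alpha N$ with $N$ nonexpansive.

**Proposition 2.1.** [2] *If $T$ is $\alpha$-averaged, then $F(T)$ is closed and convex, and*

$$\|(I-T)x-(I-T)x'\|^2\le2\alpha\langle(I-T)x-(I-T)x',x-x'\rangle\qquad(x,x'\in H).$$

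**Lemma 2.1.** (Browder; see [2]) *If $T:H\to H$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $x\in F(T)$.*

**Lemma 2.2.** (Opial; see [2]) *Let $D\subset H$ be nonempty. If $\lim_k\|x_k-q\|$ exists for all $q\in D$ and $\omega_w(x_k)\subset D$, then $\{x_k\}$ converges weakly to a point of $D$.*

**Lemma 2.3.** [21] *Let $s_k,e_k\ge0$ and $b_k\in[0,1]$ satisfy $s_{k+1}\le(1-b_k)s_k+e_k$, $\sum b_k=\infty$ and $\sum e_k<\infty$. Then $s_k\to0$.*

**Lemma 2.4.** (Kirszbraun–Valentine [19]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to all of $H$.*

## 3. WEAK CONVERGENCE THEOREMS

Fix $\alpha_1,\alpha_2\in(0,1)$ and $\lambda$ satisfying (1.5). A *problem* is an instance of (1.1) in which $U$ is $\alpha_1$-averaged, $T$ is $\alpha_2$-averaged and $\Gamma\ne\emptyset$. We call $\{t_k\}\subset[0,\infty)$ *admissible* if, for every problem and all $x_0,v_0$, the sequence $\{x_k\}$ generated by (1.3) with $\gamma_k=t_k/(\alpha_2\|A\|^2)$ converges weakly to a point of $\Gamma$.

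Put

$$Rx=\frac{(I-T)Ax}{\alpha_2\|A\|},\qquad Gx=\frac{A^*Rx}{\|A\|}.$$

Proposition 2.1 gives

$$\|Gx-Gx'\|^2\le\|Rx-Rx'\|^2\le2\langle Gx-Gx',x-x'\rangle.\tag{3.1}$$

In particular, $G$ is $2$-Lipschitz. By (1.5), the numbers

$$w=\frac\lambda2\Big(\frac1{\alpha_1}-\lambda\Big),\qquad\kappa=w-\lambda|1-\lambda|$$

are positive. Give $H_1\times H_1$ the norm $\|(x,v)\|^2=\|x\|^2+w\|v\|^2$, and define

$$S_t(x,v)=(x-tGx,v),\qquad V(x,v)=(x-\lambda v^+,v^+),\qquad W_t=VS_t,$$

where $v^+=(I-U)(x+(1-\lambda)v)$. With $X_k=(x_k,v_k)$, algorithm (1.3) reads $X_{k+1}=W_{t_k}X_k$. The mapping $V$ fixes $(p,0)$ for $p\in F(U)$, and $W_t$ fixes $(q,0)$ for $q\in\Gamma$.

The next lemma is a two-point form of the estimates (3.2)–(3.9) of [23], with a different weight.

**Lemma 3.1.** *For $X=(x,v)$, $X'=(x',v')$ and $t,t'\ge0$,*

$$\|S_tX-S_tX'\|^2\le\|X-X'\|^2-t(1-t)\|Rx-Rx'\|^2,\tag{3.2}$$

$$\|VX-VX'\|^2\le\|X-X'\|^2-\kappa\big(\|v-v'\|^2+\|v^+-(v')^+\|^2\big),\tag{3.3}$$

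$$\|W_tX-W_{t'}X\|\le|t-t'|\,\|Gx\|\le2|t-t'|\,\|X-(q,0)\|\qquad(q\in\Gamma).\tag{3.4}$$

*Moreover, $W_t$ is $(1+2(t-1)_+)$-Lipschitz.*

*Proof.* Expanding the square and using (3.1) gives (3.2). For (3.3), let hats denote differences. Proposition 2.1 gives $\|\hat v^+\|^2\le2\alpha_1\langle\hat v^+,\hat x+(1-\lambda)\hat v\rangle$, so

$$\begin{aligned}\|\hat x-\lambda\hat v^+\|^2&\le\|\hat x\|^2-2w\|\hat v^+\|^2+2\lambda(1-\lambda)\langle\hat v,\hat v^+\rangle\\&\le\|\hat x\|^2-2w\|\hat v^+\|^2+(w-\kappa)\big(\|\hat v\|^2+\|\hat v^+\|^2\big).\end{aligned}$$

Adding $w\|\hat v^+\|^2$ gives (3.3). The other assertions follow because $V$ is nonexpansive, $S_t$ is nonexpansive for $t\le1$, and $G$ is $2$-Lipschitz and vanishes on $\Gamma$. $\square$

**Theorem 3.1.** *Let $\{t_k\}\subset[0,\infty)$ satisfy (C1), (C2) and (C3). Then, for every problem and all $x_0,v_0\in H_1$, algorithm (1.3) gives $x_k\rightharpoonup x^*$ for some $x^*\in\Gamma$, and $v_k\to0$. Conversely, every admissible sequence satisfies (C2).*

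*Proof.* In Steps 1–3 we assume that $t_k\le1$ for all $k$.

**Step 1: basic estimates.** Write

$$g_k=\|Gx_k\|,\qquad u_k=\big(\|v_k\|^2+\|v_{k+1}\|^2\big)^{1/2},\qquad\varepsilon_k=t_k(1-t_k)\|Rx_k\|^2+\kappa u_k^2.$$

For $q\in\Gamma$ and $Q=(q,0)$, Lemma 3.1 gives

$$\|X_{k+1}-Q\|^2\le\|X_k-Q\|^2-\varepsilon_k.$$

Hence $\sum\varepsilon_k<\infty$ and $v_k\to0$, and both $\|X_k-Q\|$ and $\|x_k-q\|$ converge. By (C2),

$$\liminf_{k\to\infty}\|Rx_k\|=0.\tag{3.5}$$

The points $z_k=y_k+(1-\lambda)v_k$ satisfy $z_k-x_{k+1}\to0$ and $(I-U)z_k=v_{k+1}\to0$. By Lemma 2.1,

$$\omega_w(x_k)\subset F(U).\tag{3.6}$$

**Step 2: the residual tends to zero along the long steps.** By (C3), there is $\eta\in(0,\frac14]$ such that $t_{k+1}-t_k\le1-2\eta$ for all large $k$. Let $K=\{k:t_k>1-\eta\}$. We claim that, if $K$ is infinite, then

$$Rx_k\to0\qquad(k\to\infty,\ k\in K).\tag{3.7}$$

Put $d_k=\|X_k-W_1X_k\|$. We have

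$$X_{k+1}-X_k=(-t_kGx_k,0)+(-\lambda v_{k+1},v_{k+1}-v_k),$$

and the last term has norm at most $cu_k$ for a constant $c$. Also, $\|X_{k+1}-W_1X_k\|\le(1-t_k)g_k$ by (3.4). Therefore

$$(2t_k-1)g_k-cu_k\le d_k\le g_k+cu_k.\tag{3.8}$$

Since $W_1$ is nonexpansive,

$$d_{k+1}\le\|X_{k+1}-W_1X_k\|+\|X_k-X_{k+1}\|\le d_k+2(1-t_k)g_k.$$

Squaring, and using (3.8) in the cross term, gives

$$d_{k+1}^2\le d_k^2+10(1-t_k)g_k^2+2c^2u_k^2.$$

As $g_k\le\|Rx_k\|$, this estimate and (3.8) provide a constant $C$ such that

$$d_{k+1}^2\le d_k^2+C\varepsilon_k\quad\text{if }t_k\ge\eta,\qquad\quad d_k^2\le C\varepsilon_k\quad\text{if }\eta\le t_k\le1-\eta.\tag{3.9}$$

Suppose first that $K$ contains all large integers. Then $d_k^2\le d_m^2+C\sum_{j\ge m}\varepsilon_j$ whenever $m$ is large and $k\ge m$. Since $\liminf d_m=0$ by (3.5) and (3.8), we get $d_k\to0$.

Otherwise, for large $k\in K$, let $m=m(k)$ be the last index before $k$ that is not in $K$. Then $m(k)\to\infty$. Since $m+1\in K$, for large $k$ we have

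$$1-\eta\ge t_m\ge t_{m+1}-1+2\eta>\eta.$$

Thus (3.9) yields $d_k^2\le2C\sum_{j\ge m(k)}\varepsilon_j\to0$.

In both cases, (3.8) gives $g_k\le2(d_k+cu_k)\to0$ along $K$. By (3.1), $\|Rx_k\|^2\le2g_k\|x_k-q\|$, and (3.7) follows.

**Step 3: every weak cluster point is a solution.** We use a stopping-time argument of the kind familiar from unrestricted products [1, 8]. For $n\ge1$, let $E_n=\{k:\|Rx_k\|>1/n\}$. By Step 2, $E_n\cap K$ is finite. For $k\in E_n\setminus K$ we have $t_kg_k\le n\varepsilon_k/\eta$. Hence

$$\sum_{k\in E_n}t_kg_k<\infty\qquad\text{for every }n.$$

Let $p\in\omega_w(x_k)$ and $P=(p,0)$. Thinning a subsequence that converges weakly to $p$, we find $l_1<l_2<\cdots$ with

$$x_{l_n}\rightharpoonup p,\qquad\sum_{k\in E_n,\ k\ge l_n}t_kg_k\le\frac1n.$$

Let $m_n$ be the first index $m\ge l_n$ outside $E_n$. It exists by (3.5). By (3.6), $VP=P$, so

$$\|X_{k+1}-P\|\le\|S_{t_k}X_k-P\|\le\|X_k-P\|+t_kg_k.$$

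All $k$ with $l_n\le k<m_n$ lie in $E_n$. Summing over them gives

$$\|X_{m_n}-P\|\le\|X_{l_n}-P\|+\frac1n.\tag{3.10}$$

Pass to a subsequence along which $x_{m_n}\rightharpoonup q$. Since $Rx_{m_n}\to0$, Lemma 2.1 and (3.6) give $q\in\Gamma$. Put $Q=(q,0)$ and $\ell=\lim_k\|X_k-Q\|^2$. The quantity

$$\|X_k-P\|^2=\|X_k-Q\|^2+2\langle x_k-q,q-p\rangle+\|q-p\|^2$$

tends to $\ell+\|p-q\|^2$ along $m_n$, and to $\ell-\|p-q\|^2$ along $l_n$. By (3.10), $p=q\in\Gamma$. Lemma 2.2 now gives weak convergence.

**Step 4: steps exceeding one.** We use a standard stability argument (cf. [12]). Put $\tau_k=\min\{t_k,1\}$. Every tail of $\{\tau_k\}$ satisfies (C2) and (C3). For $Q\in\Gamma\times\{0\}$,

$$\|X_{k+1}-Q\|\le(1+2(t_k-1)_+)\|X_k-Q\|,$$

so $\{X_k\}$ is bounded by (C1). Then (3.4) and (C1) give

$$\delta_n:=\sum_{k\ge n}\|X_{k+1}-W_{\tau_k}X_k\|\to0.$$

The orbit started from $X_n$ at time $n$ with the steps $\tau_k$ stays within $\delta_n$ of $X_k$. By Steps 1–3, its first component converges weakly to some $q_n\in\Gamma$, and its second component converges to $0$ in norm. Hence $v_k\to0$, and every $p\in\omega_w(x_k)$ satisfies $\|p-q_n\|\le\delta_n$ for all $n$. So $p=\lim_nq_n\in\Gamma$ is the only weak cluster point.

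**Step 5: necessity of (C2).** Take $H_1=H_2=\mathbb C$, $A=U=I$, $Tx=(1-\alpha_2+\mathrm i\alpha_2)x$ and $x_0=1$. Then $\Gamma=\{0\}$ and $x_{k+1}=(1-t_k+\mathrm it_k)x_k$. Thus

$$|x_n|^2=\prod_{k<n}\big(1-2t_k(1-t_k)\big).\tag{3.11}$$

Each factor is at least $1-2t_k(1-t_k)_+\ge\frac12$. If (C2) fails, the product stays away from zero. $\square$

**Theorem 3.2.** *Let $\{t_k\}\subset[0,\infty)$. Every rearrangement of $\{t_k\}$ is admissible if and only if (C1), (C2) and (C4) hold.*

*Proof.* These three conditions are invariant under rearrangement, and (C4) implies (C3). Theorem 3.1 therefore gives sufficiency, as well as the necessity of (C2).

Suppose that (C1) fails. The factors in (3.11) with $t_k>1$ are at least $1+2(t_k-1)$, so their product is infinite. All other factors are at least $\frac12$. Inserting the latter sparsely enough among the former gives a rearrangement with $|x_n|\ge1$ for all $n$.

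Finally, suppose that (C1) holds and (C4) fails. Then $\liminf t_k=0$ and $\limsup t_k=1$, and Theorem 5.1 below gives a rearrangement that is not admissible. $\square$

Theorem 3.1 has the following immediate consequence.

**Corollary 3.1.** *Let $\{t_k\}\subset[0,1]$.*

1. *If $\limsup t_k<1$, then $\{t_k\}$ is admissible if and only if $\sum t_k=\infty$.*
2. *If $\liminf t_k>0$, then $\{t_k\}$ is admissible if and only if $\sum(1-t_k)=\infty$.*
3. *If $t_{k+1}-t_k\to0$, then $\{t_k\}$ is admissible if and only if $\sum t_k(1-t_k)=\infty$.*

**Remark 3.1.** Condition (1.4) implies (C1)–(C3), so Theorem 3.1 contains [23, Theorem 3.1]. The sequences $1/(k+1)$, $1-1/(k+1)$ and $\sin^2\sqrt k$ violate (1.4) but are admissible. The first two are admissible in every order. The third is not.

**Remark 3.2.** If $\dim H_1<\infty$, then (C3) can be omitted. Indeed, for $t_k\le1$, Step 1 gives a subsequence converging in norm to some $q\in\Gamma$, and $\lim\|x_k-q\|$ exists. Step 4 then applies as before. The obstruction caused by approaching both endpoints is thus infinite-dimensional.

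## 4. STRONG CONVERGENCE THEOREMS

Let $f:H_1\to H_1$ be a $\rho$-contraction and put $\mathbf f(x,v)=(f(x),f(v))$. The second algorithm of [23], which is based on the viscosity method [15], reads

$$X_{k+1}=\beta_k\mathbf f(X_k)+(1-\beta_k)W_{t_k}X_k.\tag{4.1}$$

Let $x^*$ be the fixed point of the contraction $P_\Gamma f$, where $P_\Gamma$ is the metric projection onto $\Gamma$. Equivalently, $x^*\in\Gamma$ and

$$\langle f(x^*)-x^*,x-x^*\rangle\le0\qquad(x\in\Gamma).\tag{4.2}$$

**Theorem 4.1.** *Let $t_k,\beta_k\in[0,1]$ and $a_k=t_k(1-t_k)$. The following are equivalent.*

*(a) $\sum\beta_k=\infty$, and $\sum(\beta_k-\varepsilon a_k)_+<\infty$ for every $\varepsilon>0$.*

*(b) For every rearrangement of the pairs $(t_k,\beta_k)$, every problem, every contraction $f$ and every starting point, algorithm (4.1) gives $X_k\to(x^*,0)$.*

*Proof.* Assume (a). It is invariant under rearrangement, so it suffices to treat the given order. Since $a_k\le\frac14$, condition (a) implies $\beta_k\to0$.

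Put $X^*=(x^*,0)$ and $D=\mathbf f(X^*)-X^*$. The mapping $\mathbf f$ is a $\rho$-contraction, so

$$\|X_{k+1}-X^*\|\le(1-(1-\rho)\beta_k)\|X_k-X^*\|+\beta_k\|D\|.$$

Hence $\{X_k\}$ is bounded. Write $W_{t_k}X_k=(\bar x_k,\bar v_k)$ and

$$s_k=\|X_k-X^*\|^2,\quad r_k=\|Rx_k\|^2+\kappa\big(\|v_k\|^2+\|\bar v_k\|^2\big),\quad\delta_k=2\langle D,X_{k+1}-X^*\rangle.$$

Lemma 3.1 gives $\|W_{t_k}X_k-X^*\|^2\le s_k-a_kr_k$. Therefore

$$\begin{aligned}s_{k+1}&\le\big\|\beta_k(\mathbf f(X_k)-\mathbf f(X^*))+(1-\beta_k)(W_{t_k}X_k-X^*)\big\|^2+\beta_k\delta_k\\&\le\big(1-(1-\rho^2)\beta_k\big)s_k+\beta_k\delta_k-(1-\beta_k)a_kr_k.\end{aligned}\tag{4.3}$$

Consider any subsequence along which $r_k\to0$. Along it, the points $z_k=x_k-t_kGx_k+(1-\lambda)v_k$ satisfy $z_k-x_k\to0$ and $(I-U)z_k=\bar v_k\to0$. Also $Rx_k\to0$ and $X_{k+1}-(x_k,0)\to0$. By Lemma 2.1, the weak cluster points of this subsequence of $\{x_k\}$ lie in $\Gamma$. Hence $\limsup\delta_k\le0$ along it, by (4.2).

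Consequently, for every $\sigma>0$ there is $\tau>0$ such that, for all large $k$, the inequality $r_k\le\tau$ implies $\delta_k\le\sigma$. Let $M>0$ be an upper bound for $\{\delta_k\}$. For large $k$ we have $\beta_k\le\frac12$, and treating the cases $r_k\le\tau$ and $r_k>\tau$ separately in (4.3) gives

$$s_{k+1}\le\big(1-(1-\rho^2)\beta_k\big)s_k+\beta_k\sigma+M\Big(\beta_k-\frac{\tau}{2M}a_k\Big)_+.$$

Lemma 2.3, applied to $\big(s_k-\sigma/(1-\rho^2)\big)_+$, yields $\limsup s_k\le\sigma/(1-\rho^2)$. Letting $\sigma\downarrow0$ proves (b).

Conversely, assume (b), and take $H_1=H_2=\mathbb R$ and $A=U=I$. For $T=I$ and $f(x)=x/2$, we have $x^*=0$ and $x_{k+1}=(1-\beta_k/2)x_k$. Hence $\sum\beta_k=\infty$. For $T=(1-2\alpha_2)I$ and $f\equiv1$, we have $x^*=0$ and

$$x_{k+1}=\beta_k+q_kx_k,\qquad q_k=(1-\beta_k)(1-2t_k).\tag{4.4}$$

Hence $\beta_k\to0$.

Suppose that the second condition in (a) fails for some $\varepsilon$. Then $\sum_{k\in J}\beta_k=\infty$, where $J=\{k:\beta_k>\varepsilon a_k\}$. Put $L=1+4/\varepsilon$. For $k\in J$,

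$$0\le 1-|q_k|\le\beta_k+4a_k\le L\beta_k.$$

So, if $|x|\le1/(2L)$, the step (4.4) with index $k\in J$ sends $x$ to $\pm x+\theta\beta_k$ for some $\theta\in[\frac12,\frac32]$. The sign is $+$ on $J^+=\{k\in J:t_k\le\frac12\}$ and $-$ on $J^-=J\setminus J^+$.

We claim that, after finitely many indices have been used, finitely many unused ones suffice to reach $|x|>1/(2L)$. If $\sum_{J^+}\beta_k=\infty$, use the indices in $J^+$. Each increases $x$ by at least $\beta_k/2$ as long as $|x|\le1/(2L)$.

Otherwise $\sum_{J^-}\beta_k=\infty$. Choose an infinite set $J_0\subset J^-$ with $\sum_{J_0}\beta_k<\infty$, and alternate unused indices $k\in J_0$ and $l\in J^-\setminus J_0$, each taken in increasing order. While $|x|\le1/(2L)$, each such pair increases $x$ by at least $(\beta_l-3\beta_k)/2$. These amounts sum to $+\infty$, which proves the claim.

Now alternately apply the claim and append the least unused index. This produces a rearrangement with $x_k\not\to0$, contrary to (b). $\square$

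**Corollary 4.1.** *Let $t_k\in[0,1]$ and $\sum a_k=\infty$. With $\beta_k=a_k/(1+a_0+\dots+a_k)$, algorithm (4.1) converges in norm to $(x^*,0)$ for every problem and every contraction $f$.*

*Proof.* The series $\sum\beta_k$ diverges by the Abel–Dini theorem. For each $\varepsilon>0$ we have $\beta_k\le\varepsilon a_k$ for all large $k$. $\square$

**Remark 4.1.** Under (1.4), condition (a) says that $\beta_k\to0$ and $\sum\beta_k=\infty$. Thus Theorem 4.1, applied to a tail of the sequence, contains [23, Theorem 4.1]. It also removes the restriction $\rho<1/\sqrt2$ and the exclusion of $(\lambda,\alpha_1)=(1,\frac12)$ made there. The necessity of $\beta_k\to0$ and $\sum\beta_k=\infty$ goes back to Halpern [11]. On their insufficiency for a general nonexpansive mapping, see Suzuki [18].

## 5. A COUNTEREXAMPLE

**Theorem 5.1.** *Let $\{t_k\}\subset[0,\infty)$ satisfy (C1), $\liminf t_k=0$ and $\limsup t_k=1$. Then there are a rearrangement of $\{t_k\}$, a problem and a starting point for which the sequence $\{x_k\}$ generated by (1.3) is bounded but has no weak limit. One can take $H_1=H_2$ separable, $A=I$, $T$ linear and $v_0=0$.*

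Prescribing a nonexpansive mapping along an orbit and then extending it is a device of Genel and Lindenstrauss [9]. We combine it with Minty's correspondence between monotone sets and nonexpansive mappings [14]. The resulting lemma says that iterating $V$ can trace any sequence of circular arcs, provided that no arc moves away from a point of a later arc.

**Lemma 5.1.** *Let $E$ be a real Hilbert space. For $i\ge1$, let $\xi_i:[0,1]\to E$ be a curve of unit vectors with $\xi_i'=J_i\xi_i$, where $J_i$ is linear, $J_i^*=-J_i$ and $\|J_i\|\le2$. Suppose that*

$$\langle\xi_i'(s),\xi_j(r)\rangle\ge0\qquad(i<j,\ \ r,s\in[0,1]).\tag{5.1}$$

*Then, for every $\varepsilon>0$, there are an $\alpha_1$-averaged mapping $U$ on $H=E\oplus\ell^2$ with $U0=0$ and integers $M_i\ge2$ such that the associated mapping $V$ satisfies*

$$\sum_{i\ge1}\big\|V^{M_i}(\xi_i(0),0)-(\xi_i(1),0)\big\|\le\varepsilon.\tag{5.2}$$

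*Proof.* Let $\{b_i\}$ be the standard basis of the summand $\ell^2$, and let $\theta_i\in(0,1)$. Choose integers with $M_i\ge1/\theta_i$ and $M_{i+1}\ge2M_i/\theta_i^2$. Put

$$\zeta_i(s)=\xi_i(s)+\theta_ib_i,\qquad\phi_i(s)=\frac{\theta_ib_i-\xi_i'(s)}{\lambda M_i}.$$

Let $\mathcal M$ consist of $(0,0)$ and all pairs $(\zeta_i(s),\phi_i(s))$. We check that $\mathcal M$ is monotone. Skew-adjointness gives

$$\langle\phi_i(s),\zeta_i(s)\rangle=\frac{\theta_i^2}{\lambda M_i}>0,\qquad\langle\phi_i(s)-\phi_i(r),\zeta_i(s)-\zeta_i(r)\rangle=0.$$

For $i<j$, condition (5.1) gives

$$\begin{aligned}\lambda\langle\phi_i(s)-\phi_j(r),\zeta_i(s)-\zeta_j(r)\rangle&=\frac{\theta_i^2+\langle\xi_i'(s),\xi_j(r)\rangle}{M_i}+\frac{\theta_j^2+\langle\xi_j'(r),\xi_i(s)\rangle}{M_j}\\&\ge\frac{\theta_i^2}{M_i}-\frac2{M_j}\ge0.\end{aligned}$$

Let $\mu=1/(2\alpha_1)$. By monotonicity, the assignment $\zeta+\mu\phi\mapsto\zeta-\mu\phi$, for $(\zeta,\phi)\in\mathcal M$, is well defined and nonexpansive. Extend it by Lemma 2.4 to $N_1:H\to H$, and put $U=(1-\alpha_1)I+\alpha_1N_1$. Then $U0=0$ and

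$$(I-U)(\zeta+\mu\phi)=\phi\qquad((\zeta,\phi)\in\mathcal M).\tag{5.3}$$

Fix $i$, put $h=1/M_i\le\theta_i$, and let

$$Y(s)=\big(\zeta_i(s)+(\mu-1+\lambda)\phi_i(s),\ \phi_i(s)\big).$$

By (5.3), $VY(s)=Y(s)+h(\xi_i'(s)-\theta_ib_i,0)$. We have $\|\xi_i''\|\le4$, $\|\phi_i\|\le3h/\lambda$ and $\|\phi_i'\|\le4h/\lambda$. By Taylor's formula, there is a constant $C$, depending only on $\lambda$ and $\alpha_1$, such that

$$\|VY(s)-Y(s+h)\|\le Ch\theta_i\quad(0\le s\le1-h),\qquad\|Y(s)-(\xi_i(s),0)\|\le C\theta_i\quad(0\le s\le1).$$

Since $V$ is nonexpansive, $\|V^{M_i}Y(0)-Y(1)\|\le C\theta_i$. Thus the $i$th term in (5.2) is at most $3C\theta_i$. It remains to take the $\theta_i$ with $3C\sum\theta_i\le\varepsilon$. $\square$

*Proof of Theorem 5.1.* Steps near $0$ will trace arcs, and steps near $1$ will apply a shift. In each round, the orbit acquires a component in a fixed direction, follows a spiral for a while, and then stops following it. Once the spiral has turned away, the acquired component can be discarded without violating (5.1).

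**Step 1: the spiral.** Define $p_n\in\mathbb C$ by

$$p_1=\tfrac14,\qquad p_{n+1}=(1+\mathrm i/n)p_n.$$

Since $\prod(1+n^{-2})<e^2<9$, we have $|p_n|<\frac34$. Put $c_n=(1-|p_n|^2)^{1/2}$. Then $c_n^2=c_{n+1}^2+|p_n|^2/n^2$, so there is $\psi_n\in(0,\frac\pi2)$ with

$$c_n\cos\psi_n=c_{n+1},\qquad c_n\sin\psi_n=|p_n|/n.$$

From $p_n$ to $p_{n+1}$ the argument increases by $\arctan(1/n)\le\frac\pi4$, and these increments have infinite sum. Hence we can choose integers $2\le m_1<n_1<m_2<n_2<\cdots$ with

$$\langle p_{m_j},p_{n_j}\rangle\le0,\qquad\langle p_{m_j},p_{n_j+1}\rangle\le0.\tag{5.4}$$

Indeed, take for $n_j$ the first index at which the argument has grown by at least $\frac\pi2$ since $m_j$.

**Step 2: the space and the arcs.** Let $B=\mathbb C\oplus\ell^2$, let $\{e_j\}$ be the standard basis of this copy of $\ell^2$, and put $u_{j,n}=p_n+c_ne_j$. These are unit vectors. Let $E_0$ have an orthonormal basis $\{h_j\}_{j\ge1}$, and put

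$$E=E_0\oplus\bigoplus_{n\ge0}B,\qquad H=E\oplus\ell^2.$$

Write $u^{[n]}$ for $u\in B$ placed in the $n$th copy of $B$, which we call level $n$. Let $N$ be the linear isometry of $H$ that satisfies $Nu^{[n]}=u^{[n+1]}$ and is the identity on $E_0$ and on the last summand $\ell^2$.

Round $j\geq1$ consists of the following curves $\xi_{j,n}$, $0\le n\le n_j$:

$$\xi_{j,n}(s)=\begin{cases}\cos\frac{\pi s}2\,h_j+\sin\frac{\pi s}2\,u_{j,1}^{[0]},&n=0,\\[3pt]\Big(p_n+c_n\sin(\psi_ns)\dfrac{\mathrm ip_n}{|p_n|}+c_n\cos(\psi_ns)\,e_j\Big)^{[n]},&1\le n<m_j,\\[3pt]u_{j,m_j}^{[n]},&m_j\le n<n_j,\\[3pt]\cos\frac{\pi s}2\,u_{j,m_j}^{[n_j]}+\sin\frac{\pi s}2\,h_{j+1},&n=n_j.\end{cases}$$

Each curve consists of unit vectors. It is either constant or produced by a plane rotation with angular speed at most $\frac\pi2$. For $1\le n<m_j$, the curve runs from $u_{j,n}^{[n]}$ to $u_{j,n+1}^{[n]}$, and its $\mathbb C$-component stays in the segment $[p_n,p_{n+1}]$. Consequently,

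$$N\xi_{j,n}(1)=\xi_{j,n+1}(0)\quad(n<n_j),\qquad\xi_{j,n_j}(1)=h_{j+1}=\xi_{j+1,0}(0).\tag{5.5}$$

List the curves in lexicographic order of $(j,n)$ as $\xi_1,\xi_2,\dots$. We verify (5.1). Two distinct curves lie in orthogonal subspaces unless they have the same level or are $\xi_{j,n_j}$ and $\xi_{j+1,0}$. In the latter case,

$$\langle\xi_{j,n_j}'(s),\xi_{j+1,0}(r)\rangle=\tfrac\pi2\cos\tfrac{\pi s}2\cos\tfrac{\pi r}2\ge0.$$

For curves of the same level $n$ in rounds $j<j'$, we have $n\le n_j<m_{j'}$, and only the $\mathbb C$-components contribute. We get

$$\langle\xi_{j,n}'(s),\xi_{j',n}(r)\rangle=\begin{cases}\frac\pi2\cos\frac{\pi s}2\sin\frac{\pi r}2\,|p_1|^2,&n=0,\\[2pt]c_n^2\psi_n\cos(\psi_ns)\sin(\psi_nr),&1\le n<m_j,\\[2pt]0,&m_j\le n<n_j,\\[2pt]-\frac\pi2\sin\frac{\pi s}2\,\langle p_{m_j},p\rangle,&n=n_j,\end{cases}$$

where $p\in[p_{n_j},p_{n_j+1}]$. All four expressions are nonnegative, the last by (5.4). So (5.1) holds.

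**Step 3: the problem and the order of the steps.** By (C1), the number $\Lambda=\prod_k(1+2(t_k-1)_+)$ is finite, and it does not depend on the order. Take $U$ and $M_i$ from Lemma 5.1 with $\varepsilon=1/(48\Lambda)$. Put

$$H_1=H_2=H,\qquad A=I,\qquad T=(1-\alpha_2)I+\alpha_2N.$$

Then $0\in\Gamma$ and $S_t(x,v)=((1-t)x+tNx,v)$.

Let $k_1=0$ and $k_{i+1}=k_i+M_i$. Call the position $k_i$ *free* if $\xi_i$ is the first curve of a round, and a *$1$-position* otherwise. Call all remaining positions *$0$-positions*. There are infinitely many positions of each kind.

Since $0$ and $1$ are cluster points of $\{t_k\}$, there are disjoint infinite index sets $I_0,I_1$, whose union has infinite complement, such that

$$\sum_{k\in I_0}t_k+\sum_{k\in I_1}|t_k-1|\le\varepsilon.$$

Place the terms indexed by $I_0$ in the $0$-positions, those indexed by $I_1$ in the $1$-positions, and all others in the free positions. Denote this rearrangement by $\{t_k'\}$. Let $\tau_k$ equal $0$, $1$ or $t_k'$ at these three kinds of position, respectively. Then $\sum|t_k'-\tau_k|\le\varepsilon$.

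**Step 4: failure of weak convergence.** With the convention $\xi_0(1)=h_1$, define

$$Z_{k_i}=(\xi_{i-1}(1),0),\qquad Z_{k_i+l}=V^l(\xi_i(0),0)\quad(1\le l<M_i).$$

As $V$ is nonexpansive and fixes the origin, $\|Z_k\|\le1$. By (5.5) and $Nh_j=h_j$, we have $S_{\tau_{k_i}}Z_{k_i}=(\xi_i(0),0)$ for every $i$. Since $W_0=V$, it follows that $Z_{k+1}=W_{\tau_k}Z_k$ unless $k=k_{i+1}-1$ for some $i$. In that case, the error is the $i$th term of (5.2). By (3.4),

$$\sum_k\|Z_{k+1}-W_{t_k'}Z_k\|\le3\varepsilon.$$

Run (1.3) with the steps $t_k'$ from $X_0=Z_0=(h_1,0)$. The Lipschitz bound in Lemma 3.1 gives

$$\|X_k-Z_k\|\le3\Lambda\varepsilon=\tfrac1{16}\qquad(k\ge0).$$

In particular, $\{x_k\}$ is bounded. Let $z=1^{[0]}$ be the unit vector $1\in\mathbb C$ placed at level $0$. If $\xi_i$ is the first curve of round $j$, then $Z_{k_i}=(h_j,0)$ and $Z_{k_{i+1}}=(u_{j,1}^{[0]},0)$. Since $\langle h_j,z\rangle=0$ and $\langle u_{j,1}^{[0]},z\rangle=\frac14$,

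$$\langle x_{k_i},z\rangle\le\tfrac1{16},\qquad\langle x_{k_{i+1}},z\rangle\ge\tfrac3{16}.$$

This happens in every round, so $\{x_k\}$ has no weak limit. $\square$

**Example 5.1.** Take $\lambda=1$ and $\alpha_1=\frac12$, and apply the construction to $t_k=\sin^2\sqrt{k+1}$. We obtain a $\frac12$-averaged mapping $U$ with $U0=0$, a linear isometry $N$, and steps $t_k'\in(0,1)$ with $\sum t_k'(1-t_k')=\infty$, such that an orbit of

$$x_{k+1}=U\big((1-t_k')x_k+t_k'Nx_k\big)$$

has no weak limit. With the same mappings and the same steps in their original order, every orbit converges weakly to a common fixed point, by Theorem 3.1.
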